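\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bH}{\mathbf{H}} \newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}} \newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}} \newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}} \newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\rp}{\ensuremath{\mathsf{RP}}}
\newcommand{\conp}{co-\np}
\newcommand{\kmap}{$k$-\textsc{Independent MAP}}
\newcommand{\problem}[4]{\begin{quote}\begin{flushleft}#1\\
\textbf{Instance: }#2\\ \textbf{#3: }#4\end{flushleft}\end{quote}}

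\begin{document}
\begin{frontmatter}

\title{When are robust explanations easy to find? A sharp threshold for MAP-independence in Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The most probable explanation in a Bayesian network is MAP-independent from a set of unobserved variables if no observation of these variables would change it. This notion was introduced to justify an explanation that has already been computed. We ask whether it also makes the explanation easier to compute. Suppose that no observation of up to $k$ variables changes the explanation. For networks of bounded tree-width and cardinality, where MAP is \np-hard in general, we show that the answer depends on the maximum number of parents $d$. If $k\ge d$, the explanation can be found exactly in polynomial time, even when the tree-width is much larger than $k$. If $k<d$, the problem remains \np-hard. For unbounded cardinality the threshold moves from the number of parents to within one of the tree-width. Finding a robust explanation also turns out to be easier than verifying its robustness, which is \conp-complete already for two parents per node.
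\end{abstract}

\begin{highlights}
\item For bounded tree-width and cardinality, an explanation that withstands as many observations as a node can have parents is computable in polynomial time.
\item With one observation fewer, or without either bound, the problem is intractable.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A decision support system is usually consulted before all the facts are in. A diagnostic system based on a Bayesian network, for instance, reports the combination of disorders that is most probable given the findings so far, and averages over the tests that have not been carried out. This combination is known as the MAP explanation. Its user has good reason to ask whether one or two further tests might overturn it.

Kwisthout \cite{Kwisthout22} formalized this concern as \emph{MAP-independence}: an explanation is MAP-independent from a set of intermediate variables if it remains the best explanation whatever values they are observed to take. He distinguished a weak form, in which the variables are observed one at a time, from a strong form, in which they are observed together. Later work developed methods to search for the relevant and irrelevant sets \cite{Renooij22,Valero23}. In this line of work the explanation is computed first and justified afterwards, by further MAP computations. These are expensive: MAP is \np-hard on polytrees \cite{Park04}, and even on trees with a bounded number of values per variable \cite{Campos11}. The parameter sets for which MAP-independence is shown to be tractable in \cite{Kwisthout22} accordingly include the number of hypothesis variables.

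In this paper we reverse the order, and ask \emph{whether an explanation that could be justified in this way is, for that reason, easier to find}. At one extreme it clearly is. If the explanation survives the observation of all intermediate variables, we may give them any possible values and nothing remains to be summed out. The question is whether robustness against a small number $k$ of observations already helps, and if so, how small $k$ can be.

A first guess is that $k$ should be the tree-width, since that many observations cut the network into independent parts. We show that this is sufficient, and that it is nearly necessary when variables may have many values. For bounded cardinality, however, the threshold is the \emph{in-degree}. In a binary network with at most two parents per node and any fixed tree-width, for example, an explanation that withstands any two observations can be computed exactly in polynomial time, although two observations need not separate anything. We make no assumption on the number of hypothesis variables, on the probability of the explanation, or on its lead over the runner-up.

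The closest earlier idea is that of the most frugal explanation \cite{Kwisthout15,Kwisthout24}. There, intermediate variables that are deemed irrelevant are sampled rather than summed out, which gives a heuristic for MAP. It works well when most joint values of these variables lead to the same explanation; we will see that our assumption does not imply this. For bounded tree-width and cardinality, MAP is further known to be tractable when the explanation has high probability \cite{Kwisthout11}, and de Campos \cite{Campos11} gave a fully polynomial approximation scheme. That scheme does not settle our question, since the lead of a robust explanation can be exponentially small. Exact algorithms for instances that are stable under perturbation of the parameters go back to Bilu and Linial \cite{Bilu12}; Lang et al.\ \cite{Lang18} obtained such results for Potts models, in which no variables are summed out. To our knowledge, the effect of robustness against a few observations on the complexity of MAP has not been studied.

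We borrow several techniques. Propagating pruned sets of partial explanations is due to \cite{Campos11,Maua12}. The scores by which we prune come from the variational view of MAP \cite{Liu13}, and searching ever finer grids around the previous solution is the proximity-scaling method of Hochbaum and Shanthikumar \cite{Hochbaum90}. Our hardness proofs combine the objective functions of \cite{Park04,Campos11} with additive secret sharing, as used to protect circuits against probing \cite{Ishai03}. The main new ingredient is an inequality (Lemma~\ref{lem:growth}) showing that, under MAP-independence, all nearly optimal explanations induce nearly the same posterior over the intermediate variables.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:kwise} introduces $k$-wise MAP-independence and explains informally why the in-degree matters. Section~\ref{sec:results} states the classification and gives the hardness proofs and the algorithms. Section~\ref{sec:conclusion} concludes.

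\section{Preliminaries and notation}
\label{sec:prelim}

A Bayesian network consists of a directed acyclic graph over discrete variables and, for each variable, a table of its probabilities given its parents. Tables are listed in full, with rational entries written in binary. Boldface denotes sets of variables and joint value assignments, and $\Omega(\bR)$ is the set of joint value assignments to $\bR$; the empty set has exactly one. The variables are partitioned into hypothesis variables $\bH$, intermediate variables $\bI$, and evidence variables $\bE$ with observed value $\be$, where $\Pr(\be)>0$. A \emph{MAP explanation} is an assignment $\bh^*\in\Omega(\bH)$ that maximizes $\Pr(\bh,\be)$.

The \emph{family} of a variable consists of the variable and its parents. A \emph{tree decomposition} is a tree whose nodes carry sets of variables, called bags, such that every family lies in a bag and the bags containing any given variable form a subtree. Its width is the largest bag size minus one, and the \emph{tree-width} of the network is the least possible width. We write $d$, $w$ and $c$ for upper bounds on the in-degree, the tree-width and the cardinality of the variables. The in-degree never exceeds the tree-width. For fixed $w$, a decomposition of width at most $w$ can be found in linear time \cite{Bodlaender96}. By duplicating bags we can make it a rooted tree of linear size with at most two children per node.

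We use two hardness results. The first is that the following problem is \np-complete \cite{Garey79}.

\problem{\textsc{Partition}}
{Positive integers $a_1,\ldots,a_n$ and $A$, with $n\ge2$ and $\sum_i a_i=2A$.}
{Question}{Is there an $\bh\in\{0,1\}^n$ with $\sum_i a_ih_i=A$?}

\noindent The second is that, unless $\np=\rp$, no polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one \cite{Valiant86}.

Finally, $\|\cdot\|$ is the Euclidean norm and $\KL(q\|p)=\sum_s q(s)\ln(q(s)/p(s))$, where terms with $q(s)=0$ are omitted. Squares, square roots and floors of vectors are taken coordinatewise.

\section{$k$-wise MAP-independence}
\label{sec:kwise}

Following \cite{Kwisthout22}, we say that $\bH$ is \emph{MAP-independent} from $\bR\subseteq\bI$ if a single assignment $\bh^\circ$ maximizes $\Pr(\bh,\br,\be)$ for all $\br\in\Omega(\bR)$ simultaneously. In that case \emph{every} MAP explanation $\bh^*$ satisfies
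\begin{equation}\label{eq:indep}
\Pr(\bh^*,\br,\be)\ \ge\ \Pr(\bh,\br,\be)\qquad\text{for all }\bh\in\Omega(\bH),\ \br\in\Omega(\bR).
\end{equation}
Indeed, the differences $\Pr(\bh^\circ,\br,\be)-\Pr(\bh^*,\br,\be)$ are non-negative and their sum is at most zero, so they all vanish.

We call an instance \emph{$k$-wise MAP-independent} if $\bH$ is MAP-independent from every set of at most $k$ intermediate variables. For $k=0$ this always holds, for $k=1$ it is weak MAP-independence from $\bI$, and for $k=|\bI|$ it is strong MAP-independence from $\bI$. We add the word \emph{strictly} if the maximizer is unique for every such observation with $\Pr(\br,\be)>0$. Our algorithms allow ties and our hard MAP instances are strict, so the thresholds do not depend on how ties are treated.

As an example, take a binary hypothesis variable $H$ with $\Pr(h)=0.9$ and four unobserved binary children $B_1,\ldots,B_4$, with $\Pr(b_i\mid h)=1/3$ and $\Pr(b_i\mid\bar h)=2/3$. The odds in favour of $h$ are $9$, and each observation at worst halves them. The instance is therefore $3$-wise but not $4$-wise MAP-independent. A disjoint union of $n$ copies is still $3$-wise MAP-independent. Yet its explanation has probability $0.9^n$, and the probability that it survives the observation of all of $\bI$ (its same-decision probability, in the spirit of \cite{Choi12}) is $(157/162)^n$. Thus $k$-wise MAP-independence neither makes the explanation probable nor lets us find it by sampling $\bI$.

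To see where the in-degree comes in, suppose that all table entries are positive, and that an instance has two MAP explanations $\bh$ and $\bh'$. If the instance is $d$-wise MAP-independent, then \eqref{eq:indep} holds for both, so the posteriors $\mu=\Pr(\bI\mid\bh,\be)$ and $\mu'=\Pr(\bI\mid\bh',\be)$ have the same marginal on any $d$ variables. A family that contains a hypothesis variable contains at most $d$ intermediate variables. Hence $\ln\mu-\ln\mu'$ is a sum of functions of at most $d$ variables each, and it has the same expectation under $\mu$ as under $\mu'$. This says that $\KL(\mu\|\mu')+\KL(\mu'\|\mu)=0$, so $\mu=\mu'$. Rival explanations must agree about everything that is unobserved. With $d-1$ observations this fails, since the rivals may disagree about the parity of $d$ variables. Our main algorithm rests on a quantitative version of the first observation, and the matching hardness proof on the second.

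\section{Formal problem definition and results}
\label{sec:results}

We study the following promise problem. An algorithm for it may behave arbitrarily on instances that violate the promise, whereas a reduction to it must always keep the promise.

\problem{\kmap}
{A Bayesian network, partitioned into $\bH$, $\bI$ and $\bE$, with evidence $\be$, that is promised to be $k$-wise MAP-independent.}
{Output}{A MAP explanation.}

\begin{theorem}\label{thm:main}
Fix $k\ge0$ and $1\le d\le w$, and consider \kmap\ on networks of in-degree at most $d$ and tree-width at most $w$.
\begin{enumerate}
\item[(a)] For every fixed bound $c\ge4$ on the cardinality, the problem is solvable in polynomial time if $k\ge d$, and is \np-hard if $k<d$.
\item[(b)] Without a bound on the cardinality, it is solvable in polynomial time if $k\ge w$ or $k\ge d=1$. It is \np-hard if $k<d$. If $d\ge2$ and $k\le w-2$, it is not solvable in polynomial time unless $\np=\rp$.
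\end{enumerate}
\end{theorem}

The bound on the tree-width cannot be dropped: for $\bI=\varnothing$ the promise is vacuous, and the problem is \np-hard for binary networks of in-degree two \cite{Shimony94}. We first prove the negative parts of the theorem and then give the algorithms.

\subsection{Computational complexity}

We start from an instance of \textsc{Partition} and, as in \cite{Campos11}, turn it into the maximization of a function of the form $T(1-T)$. Let $M=20nA$. For each $i$, compute a multiple $t_i\in(0,1)$ of $1/M$ with $|t_i-2^{-a_i/A}|\le 2/M$. For $\bh\in\{0,1\}^n$ put
\[
T(\bh)=\prod_i t_i^{h_i},\qquad G(\bh)=T(\bh)\bigl(1-T(\bh)\bigr)=\tfrac14-\bigl(T(\bh)-\tfrac12\bigr)^2 .
\]
The number $T(\bh)$ is within $2n/M=1/(10A)$ of $2^{-\sum_i a_ih_i/A}$. This power equals $1/2$ if $\bh$ is a solution. Otherwise it differs from $1/2$ by at least $(1-2^{-1/A})/2\ge1/(4A)$, so that $|T(\bh)-1/2|\ge 3/(20A)$. With $\theta=1/4-1/(8A)^2$ we obtain
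\begin{equation}\label{eq:theta}
G(\bh)>\theta\ \text{ if $\bh$ is a solution},\qquad G(\bh)<\theta\ \text{ otherwise}.
\end{equation}

To break ties, let $\delta=M^{-2n}$ and $\beta(\bh)=\prod_i(1-\delta2^{-i})^{h_i}$. This product exceeds $1-\delta\sum_ih_i2^{-i}$ by an amount between $0$ and $\delta^2/2<\delta2^{-n}$, so $\beta$ is injective, with values in $(1-\delta,1]$. The values of $G$ are multiples of $\delta$ in $[0,1/4]$ and are not all zero. Hence $G\beta$ has a unique maximizer, and this maximizer also maximizes $G$.

We now construct a network $\mathcal B_d$. For $1\le j\le d$, let $s_{0,j}=s_{n,j}=1$, and let the signs $s_{i,j}\in\{-1,1\}$ with $0<i<n$ be independent and uniform. The intermediate variables are the four-valued variables $X_{i,j}=(s_{i-1,j},s_{i,j})$, for $1\le i\le n$. They form $d$ independent Markov chains $X_{1,j}\to\cdots\to X_{n,j}$. The \emph{layer} $\mathbf X_i=\{X_{i,1},\ldots,X_{i,d}\}$ determines the sign
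\[
y_i=\prod_{j=1}^d s_{i-1,j}\,s_{i,j}.
\]
For example, if $n=3$ and $d=2$, then $y_1=s_{1,1}s_{1,2}$, $y_3=s_{2,1}s_{2,2}$ and $y_2=y_1y_3$, and neither chain by itself says anything about these signs. Put $\epsilon_1=-1$ and $\epsilon_i=1$ for $i>1$, and for $b\in\{0,1\}$ define
\[
\psi_i(b,y)=\tfrac14\,\bigl(t_i(1-\delta2^{-i})\bigr)^b\,\bigl(1+\epsilon_i\,t_i^b\,y\bigr).
\]
For each $i$ we add a binary evidence variable $E_i$ and a binary hypothesis variable $H_i$, both with parent set $\mathbf X_i$, and we set
\[
\Pr(e_i\mid\mathbf X_i)=\psi_i(0,y_i)+\psi_i(1,y_i),\qquad
\Pr(H_i=b\mid\mathbf X_i)=\frac{\psi_i(b,y_i)}{\Pr(e_i\mid\mathbf X_i)} .
\]
These are valid tables, since $0\le\psi_i(0,y)\le1/2$ and $0<\psi_i(1,y)<1/2$.

\begin{theorem}\label{thm:hard}
For every fixed $d\ge1$, MAP is \np-hard on strictly $(d-1)$-wise MAP-independent instances of in-degree $d$, tree-width $d$ and cardinality four. For $d\ge2$ the same holds with binary variables and tree-width at most $3d-1$.
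\end{theorem}

\begin{proof}
The network $\mathcal B_d$ has in-degree $d$ and is constructed in polynomial time. Arrange the bags $\{X_{i+1,1},\ldots,X_{i+1,j},X_{i,j},\ldots,X_{i,d}\}$, for $1\le i<n$ and $1\le j\le d$, on a path in lexicographic order of $(i,j)$. Each layer $\mathbf X_i$ lies in one of these bags, to which we attach $\mathbf X_i\cup\{H_i\}$ and $\mathbf X_i\cup\{E_i\}$. This is a tree decomposition of width $d$.

Let $\br$ be an assignment to fewer than $d$ intermediate variables, and let $\mathbf 1_{\br}$ be its indicator. Taking expectations over the signs, we have
\begin{align*}
\Pr(\bh,\br,\be)&=\mathbb E\Bigl[\mathbf 1_{\br}\prod_i\psi_i(h_i,y_i)\Bigr]\\
&=4^{-n}T(\bh)\beta(\bh)\sum_{J\subseteq\{1,\ldots,n\}}\Bigl(\prod_{i\in J}\epsilon_it_i^{h_i}\Bigr)\,\mathbb E\Bigl[\mathbf 1_{\br}\prod_{i\in J}y_i\Bigr].
\end{align*}
Some chain $j$ contains no observed variable. If $J$ is neither empty nor the full set, there is an $i$ with $0<i<n$ such that exactly one of $i$ and $i+1$ lies in $J$. The sign $s_{i,j}$ then occurs exactly once in the product over $J$, and it is independent of $\mathbf 1_{\br}$ and the other signs, so the expectation is zero. For the two remaining sets $J$ the product of the $y_i$ is identically one. Therefore
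\begin{equation}\label{eq:masked}
\Pr(\bh,\br,\be)=4^{-n}\Pr(\br)\,G(\bh)\,\beta(\bh).
\end{equation}
Every possible observation thus has the same unique maximizer. By \eqref{eq:theta}, this maximizer solves the \textsc{Partition} instance if a solution exists.

For the binary version, make each $s_{i,j}$ an intermediate root variable and let $X_{i,j}=s_{i-1,j}s_{i,j}$ be a deterministic child of two of them. The calculation is unchanged. The path of bags $\{s_{i-1,j},s_{i,j},X_{i,j}:1\le j\le d\}$, with the same attached bags, has width $3d-1$.
\end{proof}

By \eqref{eq:masked}, $\bH$ is even \emph{conditionally} independent, given $\be$, from every set of $d-1$ intermediate variables. Below the threshold, then, the classical notion of irrelevance is of no more help than MAP-independence. A variant of the construction shows that the promise is hard to check.

\begin{theorem}\label{thm:check}
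For every fixed $k\ge1$, deciding $k$-wise MAP-independence is \conp-hard on networks of in-degree two, tree-width two and cardinality four.
\end{theorem}

\begin{proof}
Take $\mathcal B_1$ with $\delta=0$, and let $\theta'=4^{-n}\theta$ and $\rho=\theta'/2$. Add a binary hypothesis variable $H_0$, with prior odds $\rho^k/\theta'$ in favour of $H_0=1$, as a second parent of every $H_i$ and $E_i$. If $H_0=1$ their tables are as before; if $H_0=0$ then $H_i=0$ and $e_i$ are certain. Give $H_0$ also $k$ binary intermediate children $D_1,\ldots,D_k$, with $\Pr(D_j=1\mid H_0=1)=1$ and $\Pr(D_j=1\mid H_0=0)=\rho$. Adding $H_0$ to every bag and attaching the bags $\{H_0,D_j\}$ gives width two.

The all-zero assignment is the only possible one with $H_0=0$. Consider a possible observation of at most $k$ variables, and the ratio of the posterior of $(H_0=1,\bh)$ to that of the all-zero assignment. If the observation is $D_1=\cdots=D_k=1$, this ratio is $G(\bh)/\theta$ by \eqref{eq:masked}. If some $D_j$ is observed to be $0$, it is zero. In all other cases, including the empty observation, fewer than $k$ of the $D_j$ are observed. Since the chain is independent of $H_0$, the ratio is then at most $\rho/\theta'=1/2$. So the all-zero assignment is the MAP explanation, and by \eqref{eq:theta} it survives all observations if and only if the \textsc{Partition} instance has no solution.
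\end{proof}

We now turn to unbounded cardinality. Here a dependence on $k+1$ variables can be simulated, with two parents per node, by many channels that are each too noisy to be worth observing.

Let $k\ge1$, and take a 3-CNF formula with $n$ variables, $m$ clauses and exactly one satisfying assignment $\bh^*$. A \emph{witness} is a clause together with an assignment to its variables that satisfies it. There are $M\le7m$ witnesses, which we identify with the elements of $\mathbb Z_M$. Let $u_i(b,y)=1$ if witness $y$ gives variable $i$ the value $1-b$, and $u_i(b,y)=0$ otherwise. The number $\mathrm{sat}(\bh)$ of clauses satisfied by $\bh$ equals the number of witnesses $y$ with $u_i(h_i,y)=0$ for all $i$. Put
\begin{gather*}
\gamma=\frac1{48k(k+2)mM},\qquad L=\frac{2M}{\gamma^{k+2}},\\
\rho_i(b)=1-\frac{\gamma(1-\gamma^{k+1})}{M}\sum_y u_i(b,y)\ \in[1-\gamma,1].
\end{gather*}
The network has uniform binary roots $H_1,\ldots,H_n$, which are the hypothesis variables, and uniform intermediate roots $X_1,\ldots,X_{k+1}$ with values in $\mathbb Z_M$. For each $i$ it contains $L$ copies of the following \emph{channel}. A channel has its own intermediate variables $Y_1,\ldots,Y_{k+1}$, with values in $\mathbb Z_M$, and its own binary evidence variable $E$. Reading $Y_0$ as the constant $0$, its tables are
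\begin{align*}
\Pr(Y_j=y\mid Y_{j-1},X_j)&=\gamma\cdot\mathbf 1[y=Y_{j-1}+X_j]+(1-\gamma)/M,\\
\Pr(e\mid Y_{k+1}=y,H_i=b)&=\bigl(1-\gamma u_i(b,y)\bigr)/\bigl(2\rho_i(b)\bigr).
\end{align*}

\begin{theorem}\label{thm:large}
Fix $k\ge1$. Unless $\np=\rp$, MAP is not solvable in polynomial time on strictly $k$-wise MAP-independent instances of in-degree two and tree-width at most $k+2$.
\end{theorem}

\begin{proof}
For fixed $k$ the network has polynomial size. Take a central bag $\mathbf X=\{X_1,\ldots,X_{k+1}\}$ with neighbours $\mathbf X\cup\{H_i\}$. For each channel of $H_i$, attach to $\mathbf X\cup\{H_i\}$ the path of bags $\{H_i,X_j,\ldots,X_{k+1},Y_{j-1},Y_j\}$ for $j=1,\ldots,k+1$, omitting $Y_0$, followed by $\{H_i,Y_{k+1},E\}$. This is a tree decomposition of width $k+2$.

Let $\tau=\sum_jX_j$. Given $\mathbf X$, the variable $Y_{k+1}$ is a copy of $\tau$ with probability $\gamma^{k+1}$, and is uniform otherwise. When its variables are summed out, a channel of $H_i$ therefore contributes the factor $\frac12\bigl(1-\gamma^{k+2}u_i(h_i,\tau)/\rho_i(h_i)\bigr)$. Define
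\[
F(\bh)=\sum_{\tau\in\mathbb Z_M}\ \prod_i\Bigl(1-\frac{\gamma^{k+2}u_i(h_i,\tau)}{\rho_i(h_i)}\Bigr)^{L}.
\]
As $(1-\gamma^{k+2})^L\le\exp(-2M)\le1/(2M)$, we have $\mathrm{sat}(\bh)\le F(\bh)\le\mathrm{sat}(\bh)+1/2$. Hence $F(\bh^*)>(1+1/(2m))F(\bh)$ for every $\bh\ne\bh^*$.

Now let $\br$ be an observation of at most $k$ variables. Within each of the $k+2$ displayed tables of a channel, any two entries differ by a factor of at most $1+6\gamma M$. So, whichever of its variables are observed, the contribution of a channel varies by a factor of at most $\Gamma=(1+6\gamma M)^{k+2}$ as a function of $\bh$ and $\mathbf X$. The ratio of its contributions with and without the observation varies by a factor of at most $\Gamma^2$, and at most $k$ channels contain an observed variable. Moreover, some $X_j$ is unobserved, so $\tau$ takes every value equally often in the sum over the unobserved roots. It follows that, for some $\kappa>0$ that does not depend on $\bh$,
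\[
\kappa F(\bh)\le\Pr(\bh,\br,\be)\le\kappa\,\Gamma^{2k}F(\bh).
\]
Since $\Gamma^{2k}\le\exp(1/(4m))<1+1/(2m)$, the assignment $\bh^*$ is the unique maximizer for every $\br$. The promise holds, and computing the MAP explanation finds $\bh^*$.
\end{proof}

\subsection{Algorithms and algorithmic complexity}

Substitute the evidence into the tables and clear the denominators in each table. This gives one non-negative integer \emph{factor} $\phi$ per family. For $\bx\in\Omega(\bI)$ write
\[
W(\bh,\bx)=\prod_\phi\phi(\bh,\bx),\qquad Z(\bh)=\sum_{\bx}W(\bh,\bx),
\]
and let $Z(\bh,\br)$ be the same sum restricted to the $\bx$ that extend $\br$. Up to a common positive constant, $Z(\bh,\br)$ equals $\Pr(\bh,\br,\be)$. Choose an integer $N\ge2$, at least the input length and polynomial in it, such that $|\Omega(\bI)|$ and $\prod_\phi\max\phi$ are both at most $\exp(N)$. Then there are at most $N$ factors, and each $Z(\bh)$ is an integer that is at most $\exp(2N)$. Throughout, $\bh^*$ is a fixed MAP explanation.

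Take a rooted tree decomposition and assign each factor to a node whose bag contains its family. For a node $t$, let $\bB_t$ be its bag and $\bV_t$ the union of the bags in its subtree. Let $\bS_t$ be the intersection of $\bB_t$ with the bag of its parent, or $\varnothing$ at the root, and put $\Omega_t=\Omega(\bI\cap\bS_t)$. An assignment $\ba$ to $\bH\cap\bV_t$ has a \emph{message} $f_t^{\ba}$, which is a function on $\Omega_t$: multiply the factors assigned to the subtree and sum out $\bI\cap(\bV_t\setminus\bS_t)$. For a complete assignment $\bh$ we have
\begin{equation}\label{eq:split}
Z(\bh,\bs)=f_t^{\bh}(\bs)\,g_t^{\bh}(\bs)\qquad(\bs\in\Omega_t),
\end{equation}
where $g_t^{\bh}$ comes from the remaining factors and does not depend on the values of $\bh$ on $\bV_t\setminus\bS_t$.

Both of our algorithms use the following sweep. A \emph{score} at $t$ is a function from messages to $\mathbb R\cup\{-\infty\}$.

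\begin{algorithm}[H]
\KwIn{A non-empty set $\Sigma_t$ of scores for each node $t$, with a single score at the root.}
\KwOut{An assignment to $\bH$.}
\ForEach{node $t$, children before parents}{
 $C_t\leftarrow$ the assignments to $\bH\cap\bV_t$ whose restriction to $\bH\cap\bV_u$ lies in $L_u$ for every child $u$\;
 $L_t\leftarrow\varnothing$\;
 \ForEach{assignment to $\bH\cap\bS_t$ and each $\sigma\in\Sigma_t$}{
  add to $L_t$ one extension $\ba\in C_t$ of this assignment that maximizes $\sigma(f_t^{\ba})$\;
 }
}
\Return{the single member of $L_{\mathrm{root}}$}\;
\caption{Sweep}\label{alg:sweep}
\end{algorithm}

By induction every assignment to $\bH\cap\bB_t$ extends to a member of $C_t$, and $|C_t|\le|\Omega(\bH\cap\bB_t)|\prod_u|\Sigma_u|$, where $u$ ranges over the children of $t$. The message of each member is computed from the stored messages of the children by a sum over $\Omega(\bI\cap\bB_t)$.

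We analyse the sweep by an \emph{exchange process}. Start with $\bh=\bh^*$ and visit the nodes in the order of the sweep. At node $t$, choose any score in $\Sigma_t$, and overwrite $\bh$ on $\bH\cap\bV_t$ by the assignment that was retained for this score and for the current values of $\bh$ on $\bS_t$. This changes only variables in $\bV_t\setminus\bS_t$, which occur in no bag outside the subtree of $t$. Consequently, when a node $t$ is visited, the restriction of $\bh$ to $\bV_t$ belongs to $C_t$, so the replacement scores at least as well as the assignment it replaces. After the root has been visited, $\bh$ is the output of the sweep. The process is only a device for the proofs, so its choice of scores may depend on $\bh^*$.

When whole separators can be observed without effect, one score per node is enough.

\begin{theorem}\label{thm:separator}
Given a tree decomposition such that $\bH$ is MAP-independent from $\bI\cap\bS_t$ for every $t$, a MAP explanation can be found in time $\max_t|\Omega(\bB_t)|$ times a polynomial in the input length.
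\end{theorem}

\begin{proof}
Compute the sets $A_t=\{\bs\in\Omega_t:\Pr(\bs,\be)>0\}$ by ordinary junction tree propagation, and run the sweep with the single score $f\mapsto\sum_{\bs\in A_t}f(\bs)$ at node $t$. This takes the stated time.

We claim that the exchange process maintains $Z(\bh,\cdot)=Z(\bh^*,\cdot)$ on $\Omega_u$ for every unvisited node $u$. Suppose that the visit to $t$ turns $\bh$ into $\bh'$. For $\bs\in A_t$, the invariant and \eqref{eq:indep} give $Z(\bh,\bs)=\max_{\bh''}Z(\bh'',\bs)>0$. By \eqref{eq:split}, $f_t^{\bh'}\le f_t^{\bh}$ on $A_t$. Since the score has not decreased, the two messages are equal on $A_t$, and states outside $A_t$ have weight zero under every assignment. Any node $u$ that remains unvisited lies outside the subtree of $t$, so $\bS_u$ is disjoint from $\bV_t\setminus\bS_t$. Summing out $\bI\cap(\bV_t\setminus\bS_t)$ first now shows that $Z(\bh',\cdot)=Z(\bh,\cdot)$ on $\Omega_u$, which proves the claim. At the root, equality of the messages means that $Z(\bh')=Z(\bh^*)$.
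\end{proof}

\begin{corollary}\label{cor:fpt}
On $w$-wise MAP-independent instances, MAP is fixed-parameter tractable for $\{c,w\}$, and is solvable in polynomial time for fixed $w$ and arbitrary cardinality. On polytrees, weak MAP-independence from $\bI$ suffices for polynomial time, whatever the in-degree and cardinality.
\end{corollary}

\begin{proof}
After merging equal adjacent bags, a decomposition of width $w$ has $|\bS_t|\le w$ for all $t$. A polytree has a decomposition whose bags are its families and its single variables, with $|\bS_t|\le1$ for all $t$.
\end{proof}

We now come to the main case, in which the separators are too large to be observed. Call an instance \emph{locally MAP-independent} if, for every family that contains a hypothesis variable, $\bH$ is MAP-independent from the set of intermediate variables of that family. Every $d$-wise MAP-independent instance of in-degree at most $d$ has this property. For an assignment with $Z(\bh)>0$, define its \emph{loss} and its \emph{posterior} by
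\[
\lambda(\bh)=\ln\frac{Z(\bh^*)}{Z(\bh)},\qquad \mu_{\bh}(\bx)=\frac{W(\bh,\bx)}{Z(\bh)} .
\]
The following lemma turns the local promise into a statement about all events, including those that concern large separators.

\begin{lemma}\label{lem:growth}
In a locally MAP-independent instance, every $\bh$ with $Z(\bh)>0$ and every $U\subseteq\Omega(\bI)$ satisfy
\[
\Bigl|\sqrt{\mu_{\bh}(U)}-\sqrt{\mu_{\bh^*}(U)}\Bigr|\le2N\sqrt{\lambda(\bh)} .
\]
\end{lemma}

\begin{proof}
Let $\ell(a)=\ln a$ for integers $a\ge1$, and $\ell(0)=-N-4$. Regard $W=W(\bh,\cdot)$ and $\Lambda=\sum_\phi\ell(\phi(\bh,\cdot))$ as vectors indexed by $\bx$, and define $W^*$ and $\Lambda^*$ in the same way from $\bh^*$. Where $W>0$ we have $\Lambda=\ln W\ge0$, and where $W=0$ we have $\Lambda\le-4$; likewise for $W^*$. Hence, in every coordinate,
\begin{equation}\label{eq:pointwise}
(W^*-W)(\Lambda^*-\Lambda)\ge4\bigl(\sqrt{W^*}-\sqrt W\bigr)^2 .
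\end{equation}
This is immediate if one of the weights is zero. Otherwise it is the Cauchy--Schwarz inequality $\bigl(\int_a^b 1\,dy\bigr)\bigl(\int_a^b y^{-1}dy\bigr)\ge\bigl(\int_a^b y^{-1/2}dy\bigr)^2$.

We bound the sum over $\bx$ of the left-hand side one factor at a time. Put $\Delta=Z(\bh^*)-Z(\bh)$. A factor without hypothesis variables contributes nothing. Any other factor $\phi$, with intermediate variables $\bR$, contributes
\begin{equation}\label{eq:factor}
\sum_{\br\in\Omega(\bR)}\bigl(Z(\bh^*,\br)-Z(\bh,\br)\bigr)\bigl(\ell(\phi(\bh^*,\br))-\ell(\phi(\bh,\br))\bigr).
\end{equation}
By \eqref{eq:indep} the first differences are non-negative, and they sum to $\Delta$. The second differences are at most $2N+4\le4N$ in absolute value. So \eqref{eq:factor} is at most $4N\Delta$. Summing over the factors and using \eqref{eq:pointwise} gives $\|\sqrt{W^*}-\sqrt W\|^2\le N^2\Delta$.

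Non-zero vectors satisfy $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|a\|$. Since $\Delta/Z(\bh^*)=1-\exp(-\lambda(\bh))\le\lambda(\bh)$, we get
\[
\|\sqrt{\mu_{\bh^*}}-\sqrt{\mu_{\bh}}\|\le2N\sqrt{\Delta/Z(\bh^*)}\le2N\sqrt{\lambda(\bh)} .
\]
Restricting both vectors to $U$ and applying the triangle inequality completes the proof.
\end{proof}

An assignment of loss $\eta$ thus locates the optimal posterior to within a distance of order $\sqrt\eta$. We will see that a guess of the posterior that is accurate to order $\sqrt\eta$ in turn yields an assignment whose loss is of order $\eta$. Because the two exponents match, the number of guesses needed to reduce the loss by a constant factor does not grow as the loss shrinks. The guesses come from the following grid.

\begin{lemma}\label{lem:round}
Let $p$ be a distribution on at most $D$ points, let $K\ge4\sqrt D$, and let $z=\lfloor K\sqrt p\rfloor$. Then $z\ne0$, and the distribution $q=z^2/\|z\|^2$ vanishes wherever $p$ does and satisfies $\KL(q\|p)\le8D/K^2$.
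\end{lemma}

\begin{proof}
Put $v=z/K$ and $\alpha=\|v\|^2$. Then $0\le v\le\sqrt p$ and $\|\sqrt p-v\|\le\sqrt D/K\le1/4$, so $\alpha>1/2$. We sum over the support of $p$ and use $\ln y\le y-1$ and $-\alpha\ln\alpha\le1-\alpha$:
\begin{align*}
\alpha\,\KL(q\|p)&=\sum v^2\ln\frac{v^2}{p}-\alpha\ln\alpha\ \le\ \sum\frac{v^4}{p}-2\alpha+1\\
&=\sum\frac{(p-v^2)^2}{p}\ \le\ 4\,\|\sqrt p-v\|^2\ \le\ \frac{4D}{K^2}.\qedhere
\end{align*}
\end{proof}

Take a decomposition of width at most $w$ with $m=O(N)$ nodes and at most two children per node. Put $D=c^{w+1}$ and $K_0=8Dm$. A distribution $q$ on $\Omega_t$ defines the score
\[
\sigma_q(f)=\sum_{\bs:\,q(\bs)>0}q(\bs)\ln f(\bs),\qquad\text{where }\ln0=-\infty .
\]
We write $\mu_{\bh,t}$ for the marginal of $\mu_{\bh}$ on $\Omega_t$. For a given $\bh$ it is computed by ordinary propagation.

\begin{algorithm}[H]
\KwIn{A locally MAP-independent instance.}
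\KwOut{A MAP explanation.}
\For{$j=0,1,\ldots,2N-1$}{
 $K\leftarrow2^jK_0$; \ $\varepsilon\leftarrow4^{-j}/(8m)$\;
 \ForEach{node $t$}{
  $z_t\leftarrow0$ if $j=0$, and $z_t\leftarrow\lfloor K\sqrt{\mu_{\bh_j,t}}\rfloor$ otherwise\;
  $Q_t\leftarrow\{z^2/\|z\|^2:\ z\in\mathbb Z_{\ge0}^{\Omega_t},\ z\ne0,\ \|z-z_t\|_\infty\le4NK_0+1\}$\;
 }
 $\bh_{j+1}\leftarrow$ the result of Algorithm~\ref{alg:sweep} with $\Sigma_t=\{\sigma_q:q\in Q_t\}$, each maximization being carried out to within $\varepsilon$\;
}
\Return{$\bh_{2N}$}\;
\caption{Exact MAP by successive refinement}\label{alg:refine}
\end{algorithm}

\begin{theorem}\label{thm:refine}
On locally MAP-independent instances, Algorithm~\ref{alg:refine} finds a MAP explanation in time $(DN)^{O(D)}$, where $D=c^{w+1}$. For fixed $c$ and $w$ this is polynomial.
\end{theorem}

\begin{proof}
We show by induction on $j$ that $\lambda(\bh_{j+1})\le4^{-j-1}$. Consider the exchange process for the sweep in round $j$. It starts with loss zero. We will choose the scores so that each visit adds at most $2\varepsilon$ to the loss. The loss then never exceeds $2m\varepsilon=4^{-j-1}$, as required.

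Suppose that this has been achieved up to the visit to $t$. Let $\bh$ be the current assignment, and put $p=\mu_{\bh,t}$, $z=\lfloor K\sqrt p\rfloor$ and $q=z^2/\|z\|^2$. We first check that $q\in Q_t$. If $j=0$, this holds because $\|z\|_\infty\le K_0$. If $j\ge1$, both $\bh$ and $\bh_j$ have loss at most $4^{-j}$. Applying Lemma~\ref{lem:growth} to each of them gives
\[
\|\sqrt p-\sqrt{\mu_{\bh_j,t}}\|_\infty\le4N2^{-j},
\]
and hence $\|z-z_t\|_\infty\le4NK_0+1$. So $q\in Q_t$ in both cases. By Lemma~\ref{lem:round},
\[
\KL(q\|p)\le\frac{8D}{K^2}=\frac{4^{-j}}{8Dm^2}\le\varepsilon .
\]

Choose the score $\sigma_q$, let $\bh'$ be the resulting assignment, and let $f$ and $f'$ be the messages of $\bh$ and $\bh'$ at $t$. On the support of $q$ the distribution $p$ is positive, and therefore so is $f$. Since $\sigma_q(f')\ge\sigma_q(f)-\varepsilon$, the message $f'$ is positive there as well. By \eqref{eq:split} and Jensen's inequality,
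\begin{align*}
\ln\frac{Z(\bh')}{Z(\bh)}&\ge\ln\sum_{\bs:\,q(\bs)>0}q(\bs)\,\frac{p(\bs)}{q(\bs)}\,\frac{f'(\bs)}{f(\bs)}\\
&\ge-\KL(q\|p)+\sigma_q(f')-\sigma_q(f)\ \ge\ -2\varepsilon .
\end{align*}
This completes the induction.

The output has loss at most $4^{-2N}<\exp(-2N)$. An assignment $\bh$ that is not optimal has $Z(\bh)\le Z(\bh^*)-1$, and thus loss at least $1/Z(\bh^*)\ge\exp(-2N)$. So the output is a MAP explanation.

For the running time, every set $Q_t$ has at most $(8NK_0+3)^D=(DN)^{O(D)}$ members, whatever the round. Each node has at most two children, so $C_t$ has size $(DN)^{O(D)}$ too. Messages and grid points are integer vectors of polynomial bit length. A score of $-\infty$ is recognized exactly. A finite score is a convex combination of logarithms of integers, and can be evaluated to within $\varepsilon/2$ in time polynomial in $D$ and $N$, since $\log(1/\varepsilon)=O(N)$. Keeping the candidate with the largest computed score maximizes the true score to within $\varepsilon$. There are $2N$ rounds, which gives the stated bound.
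\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k<d$, the instances of Theorem~\ref{thm:hard} keep the promise and have tree-width $d\le w$. This gives the \np-hardness in both parts. If $k\ge d$, the instance is locally MAP-independent, and Theorem~\ref{thm:refine} completes (a). The polynomial cases of (b) follow from Corollary~\ref{cor:fpt}, as a network of in-degree one has tree-width at most one. The last claim of (b) is Theorem~\ref{thm:large} if $k\ge1$, and falls under $k<d$ if $k=0$.
\end{proof}

Algorithm~\ref{alg:refine} finds a robust explanation without establishing that it is robust. The latter task is harder.

\begin{corollary}
For fixed $c\ge4$ and $2\le d\le\min(k,w)$, deciding $k$-wise MAP-independence is \conp-complete.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:check}. For membership, run Algorithm~\ref{alg:refine} for its polynomial time bound, and let $\bh$ be its output, or an arbitrary assignment if it fails. By Theorem~\ref{thm:refine} and \eqref{eq:indep}, the instance is $k$-wise MAP-independent if and only if there are no $\bh'$ and no observation $\br$ of at most $k$ variables with $Z(\bh',\br)>Z(\bh,\br)$. For bounded tree-width such a counterexample can be checked in polynomial time.
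\end{proof}

Finally, Theorem~\ref{thm:refine} tolerates a much weaker promise. For a given $\alpha>0$, suppose only that $\bh^*$ remains optimal when the assignments $\br$ to the intermediate variables of any one family are reweighted by arbitrary numbers in $[1,1+\alpha]$. This amounts to robustness against a single noisy test. Giving weight $1+\alpha$ to those $\br$ for which $Z(\bh,\br)>Z(\bh^*,\br)$, and weight $1$ to the others, shows that $\sum_{\br}|Z(\bh^*,\br)-Z(\bh,\br)|\le(1+2/\alpha)\Delta$. The promise was used only to bound \eqref{eq:factor}, so Lemma~\ref{lem:growth} and Theorem~\ref{thm:refine} hold with $N$ replaced by $\lceil N\sqrt{1+2/\alpha}\rceil$. The running time remains polynomial as long as $1/\alpha$ is polynomially bounded.

\section{Conclusion and future work}
\label{sec:conclusion}

MAP-independence was proposed as a reason to trust an explanation. We have shown that it can also make the explanation easy to compute. For bounded tree-width and cardinality this happens exactly when the explanation withstands as many observations as a node can have parents. Put the other way around, whenever our polynomial-time algorithm returns a wrong answer, the right answer could be overturned by observing the intermediate variables of a single family.

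Several questions remain. For unbounded cardinality, Theorem~\ref{thm:main} leaves open the case $2\le d\le k=w-1$. For cardinality two or three and $d\ge2$, we have established the threshold $k=d$ only when $w\ge3d-1$. We also do not know whether MAP on locally MAP-independent instances is fixed-parameter tractable for $\{c,w\}$. Theorem~\ref{thm:large} excludes a running time of $c^{O(w)}$ times a polynomial, unless $\np=\rp$, but it allows a worse dependence on the parameters.

From a practical point of view the two algorithms differ considerably. The sweep of Theorem~\ref{thm:separator} costs about as much as ordinary inference, whereas Algorithm~\ref{alg:refine} has an exponent of order $c^{w+1}$ and is not intended to be run as it stands. It would be useful to measure how often queries in deployed networks are locally MAP-independent, and whether a few guesses per separator then suffice.

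\end{document}
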